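# Local Average Treatment Effects under Instrumented Common Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the instrumented common confounding model of Tien (2022), an instrument is exogenous only given an unobserved confounder, and proxies are used to correct it. We ask whether the corrected instrument keeps the main guarantee of a valid one: that under monotone compliance and unrestricted heterogeneity, some non-negatively weighted average of treatment effects is identified. We give a necessary and sufficient condition. For an ordered instrument, the guarantee fails exactly when some betweenness statistic of the confounder's conditional distribution, such as a mean or a quantile, increases strictly with the instrument. In that case no method identifies such an average, however weak the confounding, and a beneficial and a harmful treatment can generate the same data. Two linear feasibility problems in observed variables decide whether the guarantee holds for every compatible confounder or for none. We also determine the smallest unavoidable negative weight. In a test score model it grows factorially with the number of ability levels.

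## 1 Introduction

People who choose a treatment often know something about what they will gain from it. Instrumental variables (IV) remain useful in this situation because of the local average treatment effect (LATE) theorem of Imbens and Angrist (1994). If a valid instrument moves everybody in the same direction, some average of individual effects with non-negative weights is identified.

The instrumented common confounding (ICC) approach of Tien (2022) weakens validity. The instrument $Z$ need only be exogenous given an unobserved common confounder $U$, for which proxies $W$ are observed. Its identification results require either an outcome that is separable in the disturbance, or a treatment that is strictly monotone in a continuous disturbance. Neither covers a binary treatment chosen on gains. This raises a question: *does an instrument that has been corrected with proxies still have a LATE theorem?*

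Under an overlap condition, the answer depends only on the joint distribution of $Z$ and $U$, and there are exactly two cases. In the first, a simple IV ratio is a non-negatively weighted average of effects. In the second, the effects of all groups can be raised or lowered together without changing the distribution of the data. For an ordered instrument, the second case occurs exactly when some generalised average of the confounder increases with the instrument.

Proxies therefore preserve the LATE theorem under haphazard confounding and lose it under monotone confounding. Test scores confounded by ability, the motivating example for ICC, are naturally of the second kind. This does not contradict the results of Tien (2022). It shows how much work their functional form restrictions do.

Section 2 discusses related work and section 3 sets up the model. Section 4 contains the main identification results. Section 5 gives conditions in observed variables and measures the negative weights. Sections 6 and 7 give examples and a practical guide, and section 8 concludes. Proofs are collected at the end.

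## 2 Related Literature

ICC combines IV with proximal learning (Miao, Geng and Tchetgen Tchetgen, 2018). The closest follow-up is Tien (2023), who conditions on an index of the instruments that holds the distribution of $U$ fixed. That route needs distinct instrument values with the same distribution of $U$, which our positive results do not. Dukes et al. (2025) correct an invalid instrument with a negative control outcome, under restrictions on the form of the confounding. Yao and Yin (2026) keep the instrument valid and use proxies to pass from local to population effects. To our knowledge, no earlier work determines when a proxy-corrected instrument identifies a non-negatively weighted average.

For valid instruments, the signs of IV weights are studied by Heckman, Urzua and Vytlacil (2006), Mogstad, Torgovitsky and Walters (2021) and Blandhol et al. (2022). Our weight formula is the usual one, applied given $U$. In that literature negative weights are a defect of a particular estimator, and a Wald ratio within covariate cells avoids them. Here they can be a property of the model. Our description of all identified averages parallels results for valid instruments by Heckman and Pinto (2018) and Goff (2024).

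The betweenness property comes from decision theory (Dekel, 1986). It is closely related to the convex level sets of elicitable statistics (Gneiting, 2011). The duality tools we use, the theorems of Gordan, Farkas and Hahn–Banach, are classical.

## 3 Setup

The treatment $A$ is binary. The potential outcomes $Y(0),Y(1)$ are integrable, and $\Delta=Y(1)-Y(0)$. The instrument $Z$ takes $d_Z$ values in a finite set $\mathcal Z$, each with positive probability. The confounder $U$ and the proxies $W$ take values in arbitrary standard Borel spaces. Observed covariates are held fixed.

The set $\mathcal Z$ carries a known partial order $\preceq$, in which larger values encourage treatment. A total order gives the monotonicity of Imbens and Angrist (1994). The componentwise order gives a version for several instruments, as in Mogstad, Torgovitsky and Walters (2021). The response type of a unit is $S=\{z:A(z)=1\}$. Let $\mathcal S$ be the family of upper sets of $\mathcal Z$, including $\emptyset$ (never-takers) and $\mathcal Z$ (always-takers).

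**Assumption 3.1 (Common confounding with monotone compliance).**

1. Monotonicity: $S\in\mathcal S$, $A=1\{Z\in S\}$ and $Y=Y(A)$.
2. Instruments: $(Y(0),Y(1),S,W)\perp Z\mid U$.
3. Proxies:
   - (a) Exclusion: $W\perp S\mid U$.
   - (b) Relevance: $\mathbb E[q(Z)\mid W]=0$ implies $\mathbb E[q(Z)\mid U]=0$.

Parts 2 and 3(a) give the ICC restriction $W\perp(A,Z)\mid U$. Since $\mathbb E[q(Z)\mid W]=\mathbb E[\mathbb E[q(Z)\mid U]\mid W]$, part 3(b) follows from completeness of $W$ for $U$. As in Tien (2022), the proxies may affect the outcome. The effect $\Delta$ may depend on $(U,S,W)$ in any way.

**Notation.** A *model* is a joint law satisfying assumption 3.1. Its *design* is the law of $(Z,U,S,W)$, and its *observed law* is that of $(Y,A,Z,W)$. The space of *contrasts* is
$$
\mathcal Q=\{q:\mathbb E[q(Z)\mid W]=0\}=\{q:\mathbb E[q(Z)\mid U]=0\}.
$$
We write $P_z$ for the law of $U$ given $Z=z$. When the order is total, we take $\mathcal Z=\{1,\dots,d_Z\}$ and write $s_t=\{z:z\ge t\}$.

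## 4 Identification with Monotone Compliance

### 4.1 Identified Averages

Each contrast with $\mathbb E[q(Z)A]\neq0$ defines an estimand and a weight function,
$$
\theta_q=\frac{\mathbb E[q(Z)Y]}{\mathbb E[q(Z)A]},\qquad \omega_q(u,s)=\mathbb E[q(Z)1\{Z\in s\}\mid U=u].
$$
The weight $\omega_q$ is defined in the same way for every $q\in\mathcal Q$. Lemma 4.1 shows that $\theta_q$ is a weighted average of effects, and that the bridge estimand of Tien (2022) has this form.

**Lemma 4.1.** *Let assumption 3.1 hold.*

1. *For $q\in\mathcal Q$, $\ \mathbb E[q(Z)Y]=\mathbb E[\omega_q(U,S)\Delta]$ and $\mathbb E[q(Z)A]=\mathbb E[\omega_q(U,S)]$.*
2. *Suppose $U$ is finite, $0<\mathbb P(A=1\mid U)<1$, and $Z$ is complete for $(A,U)$. Then some $q\in\mathcal Q$ satisfies $\theta_q=\mathbb E[h(1,W)-h(0,W)]$ for every $h$ with $\mathbb E[Y-h(A,W)\mid Z]=0$.*

To show that nothing else is identified, we need the model to be away from its boundary.

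**Assumption 4.1 (Overlap).** For some $\delta>0$:

1. $\mathbb P(S=s\mid U)\ge\delta$ for all $s\in\mathcal S$.
2. The law of $W$ given $U=u$ has a density $f(w\mid u)\in[\delta,1/\delta]$ relative to the law of $W$.
3. Some probability law $\nu$, not a point mass, satisfies $\mathbb P(Y(a)\in\cdot\mid U,S,W)\ge\delta\nu$ for $a=0,1$.

Call a bounded function $\tau(u,s)$ *invisible* if $\mathbb E[\omega_q(U,S)\tau(U,S)]=0$ for all $q\in\mathcal Q$. Such a pattern of effects escapes every contrast. By lemma 4.2, it can also escape every other feature of the data.

**Lemma 4.2.** *Let assumptions 3.1 and 4.1 hold, and let $\tau$ be invisible. For all small $|\epsilon|$, there is a model with the same design and observed law whose conditional effect is*
$$
\mathbb E[\Delta\mid U,S,W]+\epsilon\,\frac{\tau(U,S)}{f(W\mid U)} .
$$
*The admissible range of $\epsilon$ depends only on $\tau$, $\delta$, $\nu$ and the design.*

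We call a quantity *identified* if it has the same value in all models with the given design and observed law. This grants the researcher knowledge of the design, which only strengthens our negative results. The estimands $\theta_q$ are computed without that knowledge.

**Theorem 4.1.** *Let assumptions 3.1 and 4.1 hold, and let $\omega(u,s)$ be bounded. Then $\mathbb E[\omega(U,S)\Delta]$ is identified if and only if $\omega=\omega_q$ almost surely for some $q\in\mathcal Q$.*

### 4.2 Masking

Call a contrast $q\neq0$ *proper* if $\omega_q(U,s)\ge0$ almost surely for all $s\in\mathcal S$. Say that $U$ *masks* $Z$ if there is a bounded function $g$ with
$$
g(z',u)\ge g(z,u)+1\ \text{ whenever } z'\succ z,\qquad \mathbb E[g(Z,U)\mid Z]=0. \tag{4.1}
$$
Masking is a form of Simpson's paradox. A response can increase with the instrument at every value of the confounder and still be flat in the aggregate. Our main theorem states that this is the only obstacle to a LATE theorem, and that no method overcomes it.

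**Theorem 4.2.** *Under assumption 3.1, exactly one of the following holds:*

1. *A proper contrast exists.*
2. *$U$ masks $Z$.*

*Suppose also that assumption 4.1 holds. In case 1, every proper $q$ has $\mathbb E[q(Z)A]>0$, and $\theta_q$ is a non-negatively weighted average of $\Delta$.*

*In case 2, there are two further models with the same design and observed law. In one, $\mathbb E[\Delta\mid U,S,W]$ is everywhere at least $c$ above its true value. In the other, it is everywhere at least $c$ below. The constant $c>0$ depends only on $\delta$, $\nu$ and the design. Hence no average of $\Delta$ with non-negative weights depending on $(U,S,W)$ is identified.*

In case 2 even the sign can be lost. Take a binary outcome with $\mathbb P(Y(a)=1\mid U,S,W)=\frac12+a\beta$ and a small $\beta>0$. This model satisfies the separable outcome restriction of Tien (2022). Once $\beta<c$, the same observed law arises from a model in which the treatment harms every group.

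### 4.3 Ordered Instruments

For a total order, masking has a direct description. A real-valued statistic $M$ of probability laws has the *betweenness* property if
$$
\min\{M(P),M(P')\}\le M(\alpha P+(1-\alpha)P')\le\max\{M(P),M(P')\},\qquad 0\le\alpha\le1 .
$$
In words, the value for a pooled population lies between the values for its parts. Means, quantiles and expectiles of any function of $U$ have this property. No continuity is required, and $M$ need only be defined on the probability laws in the linear span of the $P_z$.

**Theorem 4.3.** *Let the order be total. Then $U$ masks $Z$ if and only if some betweenness statistic satisfies*
$$
M(P_1)<M(P_2)<\dots<M(P_{d_Z}).
$$

The next corollary lists conditions that are easy to check. None involves the strength of the confounding.

**Corollary 4.1.** *Under assumption 3.1, $U$ masks $Z$ in each of the following cases.*

1. *$\mathbb E[\phi(U)\mid Z=z]$ or $\mathbb E[\phi(W)\mid Z=z]$ is strictly increasing in $z$ for some $\phi$.*
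2. *The order is total, and a fixed conditional quantile of some $\phi(U)$ or $\phi(W)$ is strictly increasing in $z$.*
3. *$U$ has atoms $u,u'$ such that $\mathbb P(z\mid u)>0$ for all $z$ and $\mathbb P(z\mid u')/\mathbb P(z\mid u)$ is strictly increasing.*

*For a total order and binary $U$, masking holds if and only if $\mathbb P(U=1\mid Z=z)$ is strictly monotone.*

The criterion extends to finite comparisons between values of a continuous instrument.

**Corollary 4.2.** *Let $(P_z)$ be indexed by any subset of $[0,1]$. Exactly one of the following holds.*

1. *There are $z_1<\dots<z_m$ and constants $c_i$, not all zero, such that $\sum_{i\ge j}c_iP_{z_i}$ is a non-negative measure for every $j$ and vanishes for $j=1$.*
2. *Some betweenness statistic satisfies $M(P_z)=z$ for all $z$.*

In the first case, $\sum_ic_i\mathbb E[Y\mid Z=z_i]$ is a non-negatively weighted sum of effects.

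### 4.4 Proxies without a Direct Effect

Lemma 4.2 uses the direct effect of $W$ on $Y$ that ICC permits. Under monotone likelihood ratios, forbidding this effect does not restore the LATE theorem, because the design is then the source of ambiguity.

**Theorem 4.4.** *Consider a design with a total order, finite $U$ and $W$, and $W$ complete for $U$. Let all of $\mathbb P(z\mid u)$, $\mathbb P(w\mid u)$ and $\mathbb P(s\mid u)$ be positive. Suppose each $u$ has a partner $u^*\ne u$ for which $\mathbb P(z\mid u^*)/\mathbb P(z\mid u)$ is strictly monotone.*

*Then there are three models with one observed law, each with $W$ complete for $U$ and $W\perp(Y(0),Y(1),S,Z)\mid U$. The first has the given design and $\Delta=0$. The second has $\mathbb E[\Delta\mid U,S]>0$ everywhere, and the third has $\mathbb E[\Delta\mid U,S]<0$ everywhere.*

## 5 Observable Conditions and Negative Weights

### 5.1 Conditions on Instruments and Proxies

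Masking refers to the unobserved $U$. We now determine what the law of $(Z,W)$ reveals about it. Call a confounder *compatible* if it has a joint law with $(Z,W)$ under which $W\perp Z\mid U$ and assumption 3.1.3(b) holds. Call a contrast $q\ne0$ *certified* if for every $s\in\mathcal S$ there is a function $r_s\ge0$ with
$$
\mathbb E[q(Z)1\{Z\in s\}\mid W]=\mathbb E[r_s(Z)\mid W]. \tag{5.1}
$$

**Theorem 5.1.** *Suppose $\mathbb P(Z=z\mid W)$ is bounded away from zero for all $z$.*

1. *Every compatible confounder masks $Z$ if and only if $W$ masks $Z$.*
2. *No compatible confounder masks $Z$ if and only if a certified contrast exists. Such a contrast is proper for all compatible confounders at once.*

*If $W$ has infinite support, both statements remain true when compatibility also requires $W$ to be complete for $U$.*

Both (4.1) and (5.1) are linear in the unknown functions. For a total order, the simplest certified contrasts are *balancing contrasts*: non-zero $q\in\mathcal Q$ that are non-positive below some cutoff and non-negative above it. They reweight the low and the high instrument values to the same distribution of $W$. They are common when the confounding is unrelated to the order.

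**Corollary 5.1.** *Balancing contrasts are certified. Suppose the laws of $W$ given $Z=z$ span a space of dimension $r$, and any $r$ of them are linearly independent. If the total order is drawn uniformly at random, a balancing contrast exists with probability at least*
$$
\mathbb P\{\mathrm{Binomial}(d_Z-1,\tfrac12)\ge r\}.
$$

With $r=d_U$, this bound equals $\frac12$ at $d_Z=2d_U$, the order condition of Tien (2022) for a binary treatment. It tends to one as $d_U$ grows with $d_Z/d_U$ fixed above two.

### 5.2 Size of the Negative Weights

Suppose some contrast has $\mathbb E[q(Z)A]\ne0$, and normalise the weights to have mean one. Define
$$
N=\min\{\mathbb E[\omega_q(U,S)^-]:q\in\mathcal Q,\ \mathbb E[q(Z)A]=1\},\qquad
\kappa=\min\{\|\tau-1\|_\infty:\tau\text{ invisible}\}.
$$
Under overlap, theorem 4.1 makes $N$ the least negative weight of any identified average over groups $(U,S)$. The number $\kappa$ is the least relative heterogeneity with which an effect of about one can make every estimand equal zero.

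**Theorem 5.2.** *Under assumption 3.1, $N=(1-\kappa)/(2\kappa)$.*

This gives a lower bound in terms of placebo regressions, in which a proxy is used as the outcome.

**Corollary 5.2.** *Let the order be total, let $S\perp U$, and let $\mathbb E[A\mid Z]$ be strictly increasing. Suppose that for some $\phi$ all placebo Wald ratios*
$$
\rho_t=\frac{\mathbb E[\phi(W)\mid Z=t]-\mathbb E[\phi(W)\mid Z=t-1]}{\mathbb E[A\mid Z=t]-\mathbb E[A\mid Z=t-1]}
$$
*lie in $[\underline\rho,\bar\rho]$, where $0<\underline\rho<\bar\rho$. Then $N\ge\underline\rho/(\bar\rho-\underline\rho)$.*

The bound is unchanged when all placebo effects are scaled towards zero. Weak confounding does not make the negative weights small.

## 6 Numerical Examples

### 6.1 Linear model

The same alternative appears in the linear model of Tien (2022) with random slopes. Let
$$
A=Z\pi+U\gamma_A+\varepsilon_A,\qquad Y=A\beta+U\gamma_Y+W\zeta+\varepsilon_Y,\qquad W=U\gamma_W+\varepsilon_W .
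$$
The errors have mean zero given $Z$, $\mathbb E[U\mid Z]=Z\Gamma$, and $\gamma_W$ has full row rank. The slopes $(\pi,\beta)$ are independent of $(Z,U)$ and the errors, and $\pi\ge0$ componentwise.

Combining the reduced form coefficients with a vector $c$ such that $c^\top\Gamma\gamma_W=0$ gives the estimand $\mathbb E[c^\top\pi\,\beta]/\mathbb E[c^\top\pi]$. Its weights have one sign for all $\pi\geq 0$ exactly when the entries of $c$ do. By Gordan's theorem, such a $c\ne0$ exists if and only if no linear combination of the proxies has a strictly positive coefficient on every instrument.

### 6.2 Discrete model

Let $Z$ be uniform on $\{1,2,3\}$, let $U$ be binary, and let $S\perp U$ with $\mathbb P(s_2)=0.2$ and $\mathbb P(s_3)=0.3$. Let these two complier groups have effects $\tau_2$ and $\tau_3$, and fix $0<\eta<\frac12$.

| $\mathbb P(U=1\mid Z)$ | Contrast | Estimand |
|---|---|---|
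| $(\frac12-\eta,\ \frac12,\ \frac12+\eta)$ | $(1,-2,1)$ | $3\tau_3-2\tau_2$ |
| $(\frac12,\ \frac12-\eta,\ \frac12+\eta)$ | $(-2,1,1)$ | $(4\tau_2+3\tau_3)/7$ |

In the first row, effects $\tau_2=2$ and $\tau_3=1$ give the estimand $-1$, however small $\eta$ is.

Certification goes beyond balancing. Let $Z$ be uniform on six values. Let a ternary $W$ have conditional laws $p_z=(1+x_z,\,1+y_z,\,10-x_z-y_z)/12$, where the points $(x_z,y_z)$ are, in order,
$$
(0,0),\ (2,1),\ (0,2),\ (0,4),\ (3,1),\ (6,0).
$$
The lines $x+y=1$, $4x+10y=19$, $2x+4y=9$, $x=2.5$ and $x=4$ strictly separate the low from the high values at the five cutoffs. So no balancing contrast exists.

Yet $q=(0,-6,3,-1,4,0)$ is certified. For $t=1,\dots,6$, the sums $\sum_{z\ge t}q(z)p_z$ equal
$$
0,\quad 0,\quad 6p_2,\quad p_1+2p_6,\quad 4p_5,\quad 0 .
$$

### 6.3 Test score model

Let $Z\in\{0,\dots,n\}$ be a test score, and let ability take $d_U\ge2$ values. Suppose
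$$
\mathbb P(z\mid u)\propto f_0(z)e^{\vartheta_uz},\qquad \mathbb P(A=1\mid z,u)=\alpha_u+\gamma_uz, \tag{6.1}
$$
with $f_0>0$, distinct $\vartheta_u$ and $\gamma_u>0$. The total score in a Rasch model has this form.

If $n+1\ge2d_U$, the functions $e^{\vartheta_uz}$ and $ze^{\vartheta_uz}$ are linearly independent. Then $Z$ is complete for $(A,U)$, as ICC requires. Let $2b=n(\max_u\vartheta_u-\min_u\vartheta_u)$ be the largest log odds ratio between score and ability.

**Theorem 6.1.** *Under assumption 3.1 and (6.1), every non-zero contrast has complier weights that change sign at least $d_U-1$ times within each ability level. Moreover,*
$$
\kappa\le\frac{e^b\,b^{\,d_U-1}}{(d_U-1)!},\qquad N\ge\frac12\left(\frac{(d_U-1)!}{e^b\,b^{\,d_U-1}}-1\right).
$$

With $b=1$ and six ability levels, every estimand has negative weight above 21. Effects that all lie within 2.3% of a common positive value can make every estimand equal zero. Adding score values while holding $b$ fixed does not help.

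## 7 Local Effects in Practice

The results suggest the following steps when selection on gains is plausible.

1. **Order.** State the order in which the instrument encourages treatment.
2. **Placebo gradient.** Check whether $W$ masks $Z$, starting with the conditions in corollary 4.1. If it does, a causal reading of any ICC estimate needs further restrictions, for example on heterogeneity.
3. **Certification.** Otherwise, search for a solution of (5.1). If one exists, report $\theta_q$. If not, the law of $(Z,W)$ leaves the question open.
4. **Test.** For a certified $q$ and bounded $\psi\ge0$, the model implies
$$
\mathbb E[q(Z)A\,\psi(Y,W)]\ \ge\ 0\ \ge\ \mathbb E[q(Z)(1-A)\psi(Y,W)].
$$

These inequalities follow from lemma 4.1 applied to transformed outcomes. They extend the instrument validity inequalities tested by Kitagawa (2015).

Consider the returns to education, with college attendance as the treatment and several pre-college scores as instruments. It is natural to assume that a higher score never discourages attendance. It is equally natural that expected ability rises with each score when the others are held fixed. By corollary 4.1, ability then masks the scores.

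A LATE theorem may return if all students respond to the same known index of the scores. The order is then stronger, and a high and a low value of the index may be balanced on the proxies. In this application, the interpretation of an ICC estimate therefore depends on whether students rank score profiles alike.

## 8 Concluding Remarks

A proxy-corrected instrument has a LATE theorem exactly when the confounder does not mask it. For an ordered instrument, this means that no betweenness statistic of the confounder increases strictly with the instrument. A steady placebo gradient is thus both a reason to correct an instrument and evidence that the correction must rely on further restrictions.

Two problems remain. Theorem 5.1 uses only the law of $(Z,W)$, and the treatment and outcome may rule out some confounders in the cases it leaves open. We have also not studied inference with an estimated contrast.

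## References

Blandhol, C., J. Bonney, M. Mogstad and A. Torgovitsky (2022). When is TSLS actually LATE? NBER Working Paper 29709.

Cover, T. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers* 14.

Dekel, E. (1986). An axiomatic characterization of preferences under uncertainty: weakening the independence axiom. *Journal of Economic Theory* 40.

Dukes, O., D. Richardson, Z. Shahn, J. Robins and E. Tchetgen Tchetgen (2025). Using negative controls to identify causal effects with invalid instrumental variables. *Biometrika* 112.

Gneiting, T. (2011). Making and evaluating point forecasts. *Journal of the American Statistical Association* 106.

Goff, L. (2024). When does IV identification not restrict outcomes? Working paper.

Heckman, J. and R. Pinto (2018). Unordered monotonicity. *Econometrica* 86.

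Heckman, J., S. Urzua and E. Vytlacil (2006). Understanding instrumental variables in models with essential heterogeneity. *Review of Economics and Statistics* 88.

Imbens, G. and J. Angrist (1994). Identification and estimation of local average treatment effects. *Econometrica* 62.

Kitagawa, T. (2015). A test for instrument validity. *Econometrica* 83.

Miao, W., Z. Geng and E. Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Mogstad, M., A. Torgovitsky and C. Walters (2021). The causal interpretation of two-stage least squares with multiple instrumental variables. *American Economic Review* 111.

Tien, C. (2022). Instrumented common confounding. arXiv:2206.12919.

Tien, C. (2023). Relaxing instrument exogeneity with common confounders. arXiv:2301.02052.

Yao, Z. and G. Yin (2026). Bridging local and population causal effects: a proximal instrumental variable approach. arXiv:2609.22383.

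## 9 Proofs

### 9.1 Proofs for section 4

**Proof of lemma 4.1.** Write $Y=Y(0)+1\{Z\in S\}\Delta$. By assumption 3.1.2,
$$
\mathbb E[q(Z)Y\mid U,S,Y(0),Y(1)]=Y(0)\,\mathbb E[q(Z)\mid U]+\omega_q(U,S)\Delta .
$$
The first term vanishes. Taking expectations gives the first identity, and the second follows in the same way.

For part 2, the map $q\mapsto\mathbb E[q(Z)\mid A,U]$ is the adjoint of an injective map between finite-dimensional spaces, so it is onto. Choose $q$ with
$$
\mathbb E[q(Z)\mid A=a,U]=\frac{2a-1}{\mathbb P(A=a\mid U)}.
$$
Then $\mathbb E[q(Z)\mid U]=0$ and $\mathbb E[q(Z)A]=1$. Put $\bar h(a,u)=\mathbb E[h(a,W)\mid U=u]$. Since $W\perp(A,Z)\mid U$,
$$
\mathbb E[q(Z)Y]=\mathbb E[q(Z)h(A,W)]=\mathbb E[q(Z)\bar h(A,U)]=\mathbb E[\bar h(1,U)-\bar h(0,U)].
$$
The last expression equals $\mathbb E[h(1,W)-h(0,W)]$. ∎

**Proof of lemma 4.2.** In $L_2(Z)$, the subspace $\{\mathbb E[k(U)\mid Z]:k\text{ bounded}\}$ has orthogonal complement $\mathcal Q$. For $q\in\mathcal Q$,
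$$
\mathbb E[q(Z)A\,\tau(U,S)]=\mathbb E[\omega_q(U,S)\tau(U,S)]=0 .
$$
Hence $\mathbb E[A\,\tau(U,S)\mid Z]=\mathbb E[k(U)\mid Z]$ for some bounded $k$. Define the bounded functions
$$
m_0(u,s)=-\frac{k(u)1\{s=\mathcal Z\}}{\mathbb P(S=\mathcal Z\mid U=u)},\qquad m_1=m_0+\tau .
$$
Always-takers are treated, so $(1-A)m_0(U,S)=0$ and $\mathbb E[A\,m_0(U,S)\mid Z]=-\mathbb E[k(U)\mid Z]$. Therefore
$$
\mathbb E[1\{A=a\}m_a(U,S)\mid Z]=0,\qquad a=0,1. \tag{9.1}
$$

As $\nu$ is not a point mass, there is a bounded $\chi$ of bounded support with $\int\chi\,d\nu=0$ and $\int y\chi(y)\,d\nu(y)=1$. Add the signed measure
$$
\epsilon\,\frac{m_a(U,S)}{f(W\mid U)}\,\chi\,d\nu
$$
to the law of $Y(a)$ given $(U,S,W)$. By assumption 4.1 the result is a probability law for small $|\epsilon|$. Generate both potential outcomes from these laws with a uniform variable independent of $(Z,U,S,W)$. This is a model with the same design and the stated conditional effect.

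For bounded $\psi$ and a Borel set $B$, the quantity $\mathbb E[\psi(W)1\{A=a,Y\in B\}\mid Z]$ changes by $\epsilon\int_B\chi\,d\nu$ times
$$
\mathbb E\left[\frac{\psi(W)}{f(W\mid U)}1\{A=a\}m_a(U,S)\,\Big|\,Z\right]=\mathbb E[\psi(W)]\;\mathbb E[1\{A=a\}m_a(U,S)\mid Z].
$$
The equality uses $W\perp(S,Z)\mid U$ and the definition of $f$. By (9.1) the change is zero, so the observed law is unchanged. ∎

**Proof of theorem 4.1.** Sufficiency is lemma 4.1. The space $\Omega=\{\omega_q:q\in\mathcal Q\}$ is finite-dimensional, hence closed in $L_1(U,S)$. If $\omega\notin\Omega$, the Hahn–Banach theorem gives an invisible $\tau$ with $\mathbb E[\omega\tau]\ne0$. Since $\mathbb E[1/f(W\mid U)\mid U,S]=1$, the model of lemma 4.2 changes $\mathbb E[\omega\Delta]$ by $\epsilon\,\mathbb E[\omega\tau]$. ∎

**Proof of theorem 4.2.** We first record two facts.

The sets $s=\{z':z'\succeq z\}$ and $s\setminus\{z\}$ are both upper sets, and
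$$
\omega_q(u,s)-\omega_q(u,s\setminus\{z\})=q(z)\,\mathbb P(z\mid u). \tag{9.2}
$$
So if all weights of $q$ vanish almost surely, then $q=0$.

Next, let a bounded $g$ satisfy the inequality in (4.1), and put $\eta=1/|\mathcal S|$. Then $g-\eta\sum_{s}1\{z\in s\}$ is non-decreasing in $z$. A non-decreasing function equals its minimum plus a non-negative combination of the indicators of its upper level sets, with the gaps between successive values as coefficients. Hence
$$
g(z,u)=k(u)+\sum_{s\in\mathcal S}c_s(u)1\{z\in s\},\qquad c_s\ge\eta, \tag{9.3}
$$
with $k$ and $c_s$ bounded and measurable.

*At most one case holds.* If $g$ satisfies (4.1), then for every $q\in\mathcal Q$,
$$
0=\mathbb E[q(Z)g(Z,U)]=\sum_{s\in\mathcal S}\mathbb E[c_s(U)\,\omega_q(U,s)]. \tag{9.4}
$$
For a proper $q$ all weights would vanish, contradicting $q\ne0$.

*At least one case holds.* Let $\mathcal C\subseteq L_2(Z)$ be the convex cone of functions $\mathbb E[g(Z,U)\mid Z]$ with $g$ bounded and non-decreasing in $z$. Let $\ell(z)=|\{z':z'\preceq z\}|$. If $-\ell=\mathbb E[g\mid Z]$ for such a $g$, then $g+\ell$ satisfies (4.1).

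Otherwise $\mathcal C$ is a convex cone in a finite-dimensional space and is not the whole space, so it lies in a closed half-space. Thus some $q\ne0$ has $\mathbb E[q(Z)g(Z,U)]\ge0$ for all such $g$. Taking $g=\pm k(u)$ shows that $q\in\mathcal Q$. Taking $g=k(u)1\{z\in s\}$ with $k\ge0$ shows that $q$ is proper.

*Consequences.* In case 1 the weights are non-negative and do not all vanish. By overlap, $\mathbb E[q(Z)A]=\mathbb E[\omega_q(U,S)]>0$, and lemma 4.1 applies.

In case 2, the function $\tau(u,s)=c_s(u)/\mathbb P(s\mid u)$ is bounded and at least $\eta$. It is invisible by (9.4). Apply lemma 4.2 with $\pm\epsilon$ and take $c=|\epsilon|\eta\delta$. ∎

The proof of the alternative uses only the law of $(Z,U)$. It therefore applies with any other variable in place of $U$, and so does theorem 4.3.

**Proof of theorem 4.3.** Suppose $g$ satisfies (4.1). Extend $g(\cdot,u)$ to $\mathbb R$ by linear interpolation, with slope one outside $[1,d_Z]$. For each law $P$, the map $t\mapsto\int g(t,u)\,dP(u)$ is continuous with slope at least one. Let $M(P)$ be its unique root. The root of a convex combination of two increasing functions lies between their roots, so $M$ has the betweenness property. By (4.1), $M(P_z)=z$.

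Conversely, let $M(P_z)$ be strictly increasing, and suppose $q$ is proper. The measure
$$
x_t=\sum_{z\ge t}q(z)\,\mathbb P(Z=z)\,P_z
$$
has density $\omega_q(\cdot,s_t)$ relative to the law of $U$. So $x_t\ge0$ and $x_1=0$. For $x_t\ne0$, write $M(x_t)$ for the value of $M$ at its normalisation.

Let $t^*$ be the largest point with $q(t^*)\ne0$. We show by downward induction that
$$
x_t\ne0\quad\text{and}\quad M(x_t)\ge M(P_t)\qquad\text{for all }t\le t^* .
$$
This holds at $t^*$, where $x_{t^*}$ is a positive multiple of $P_{t^*}$. Suppose it holds at $t+1$, so that $M(x_{t+1})>M(P_t)$.

- If $q(t)\ge0$, then $x_t$ is $x_{t+1}$ plus a non-negative multiple of $P_t$. So $x_t\ne0$, and betweenness gives $M(x_t)\ge M(P_t)$.
- If $q(t)<0$, then $x_{t+1}$ is $x_t$ plus a positive multiple of $P_t$. Since $M(x_{t+1})\neq M(P_t)$, we have $x_t\ne0$. Betweenness gives $M(x_{t+1})\le\max\{M(x_t),M(P_t)\}$, so $M(x_t)>M(P_t)$.

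Thus $x_1\ne0$, a contradiction. No proper contrast exists, and theorem 4.2 gives masking. ∎

**Proof of corollary 4.1.** If $W$ masks $Z$ through $g$, then $U$ masks $Z$ through $\mathbb E[g(z,W)\mid U=u]$, because $W\perp Z\mid U$. It suffices in parts 1 and 2 to show that the variable in question masks $Z$. We write the argument for $U$.

In part 1, truncation lets us take $\phi$ bounded. A large multiple of $\mathbb E[\phi(U)\mid Z=z]-\phi(u)$ then satisfies (4.1). Part 2 follows from theorem 4.3.

In part 3, let $L(z)$ be the likelihood ratio, and suppose $q$ is proper. Then
$$
\mathbb E[q(Z)L(Z)\mid U=u]=\mathbb E[q(Z)\mid U=u']=0.
$$
Expanding a multiple of $L$ as in (9.3) gives $\omega_q(u,s)=0$ for all $s$. By (9.2), $q=0$, a contradiction.

For binary $U$, a betweenness statistic is a monotone function of $\mathbb P(U=1)$. The last claim follows from theorem 4.3. ∎

**Proof of corollary 4.2.** Case 1 says that a proper contrast exists when $Z$ is uniform on some finite set. By theorems 4.2 and 4.3, this excludes case 2.

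Suppose case 1 fails. For each finite set $F$, the proof of theorem 4.3 gives a betweenness statistic on all laws that is strictly increasing along $F$. After composition with a non-decreasing map, it takes values in $[0,1]$ and satisfies $M(P_z)=z$ on $F$. The sets of such statistics, indexed by $F$, are closed in the product topology and have the finite intersection property. By Tychonoff's theorem they have a common element. ∎

**Proof of theorem 4.4.** Choose distinct $\mu_u\in(0,1)$. In the first model, let $Y(0)=Y(1)$ be Bernoulli with mean $\mu_U$, independent of $(S,W,Z)$ given $U$. Its observed law is the matrix product $KR$, where $K_{wu}=\mathbb P(w\mid u)$ and row $u$ of $R$ lists the probabilities $\mathbb P(y,a,z,u)$. All entries are positive.

Let $C$ have a single off-diagonal entry $C_{uu^*}=\pm1$ in each row $u$, and a diagonal that makes each column sum to zero. Put
$$
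K'=K(I+\epsilon C)^{-1},\qquad R'=(I+\epsilon C)R .
$$
For small $|\epsilon|$, the columns of $K'$ are linearly independent probability vectors and $R'$ is a probability table. They define a law $\mathbb P'$ with $W\perp(Y,A,Z)\mid U$ and the same observed law, because $K'R'=KR$. Under it,
$$
\mathbb E'[Y\mid z,u]=\mu_u+\epsilon\,C_{uu^*}(\mu_{u^*}-\mu_u)\frac{\mathbb P(z,u^*)}{\mathbb P(z,u)}+O(\epsilon^2).
$$
Choose the signs in $C$ so that this is strictly increasing in $z$ for small $\epsilon>0$. It is then strictly decreasing for small $\epsilon<0$.

Define response types by the usual differences (Kitagawa, 2015):
$$
\begin{aligned}
\mathbb P'(Y(1)=y,S=s_t\mid u)&=\mathbb P'(y,1\mid t,u)-\mathbb P'(y,1\mid t-1,u),&&1\le t\le d_Z,\\
\mathbb P'(Y(0)=y,S=s_t\mid u)&=\mathbb P'(y,0\mid t-1,u)-\mathbb P'(y,0\mid t,u),&&2\le t\le d_Z+1 .
\end{aligned}
$$
Terms with an instrument value outside $\mathcal Z$ are zero. These differences are positive at $\epsilon=0$, hence for small $|\epsilon|$. The two lines give each complier type the same total mass, and they reproduce $\mathbb P'$ by telescoping.

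The mean effect of complier type $s_t$ has the sign of $\mathbb E'[Y\mid t,u]-\mathbb E'[Y\mid t-1,u]$, which is the sign of $\epsilon$. Set the unobserved potential outcomes of always-takers and never-takers to $0$ or $1$ so that their mean effects have this sign too. Finally, take $W$, $Z$ and $(Y(0),Y(1),S)$ to be independent given $U$. ∎

### 9.2 Proofs for sections 5 and 6

**Proof of theorem 5.1.** If $W$ masks $Z$, so does every compatible $U$, by the proof of corollary 4.1. Conversely, $U=W$ is compatible, and $W$ is complete for itself. This proves part 1.

If $q$ is certified, then $q1_s-r_s\in\mathcal Q$. For every compatible $U$ it follows that $\omega_q(U,s)=\mathbb E[r_s(Z)\mid U]\ge0$. So $q$ is proper and $U$ does not mask $Z$.

For the converse, let $\mathcal F$ be the polytope of probability vectors $p$ on $\mathcal Z$ with $\sum_zq(z)p(z)=0$ for all $q\in\mathcal Q$. Let the matrix $V$ have the vertices of $\mathcal F$ as columns. The vector $\mathbb P(Z=\cdot\mid W)$ lies in $\mathcal F$ and is bounded away from zero. Subtracting a small fixed multiple of the average vertex therefore leaves a multiple of an element of $\mathcal F$. Using barycentric coordinates in a triangulation, we obtain
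$$
\mathbb P(Z=\cdot\mid W)=V\lambda(W),
$$
where $\lambda$ is a measurable probability vector bounded away from zero.

Given $W$, draw a vertex $U^*$ with probabilities $\lambda(W)$, and then draw $Z$ from that vertex. This confounder is compatible and satisfies assumption 4.1.2. If it does not mask $Z$, theorem 4.2 gives a proper $q$. For each $s$, the vector $q1_s$ then has a non-negative inner product with every vertex, hence with every non-negative vector orthogonal to $\mathcal Q$. By Farkas' lemma, $q1_s$ is the sum of an element of $\mathcal Q$ and a non-negative function. This is (5.1).

Now let $W$ have infinite support. Take a basis $(v_j)$ of $\ker V$, whose elements have entries summing to zero. Take bounded functions $\phi_j(W)$ that are linearly independent modulo the span of the components of $\lambda(W)$. The construction above still works with
$$
\lambda_\epsilon=\lambda+\epsilon\sum_j\phi_jv_j
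$$
for small $\epsilon\ne0$. If $h^\top\lambda_\epsilon(W)=0$ almost surely, then $h^\top v_j=0$ for all $j$ and $h^\top\lambda(W)=0$. The first property gives $h=V^\top q$ for some function $q$. The second gives $\mathbb E[q(Z)\mid W]=0$, so $q\in\mathcal Q$ and $h=0$. Hence $W$ is complete for $U^*$. ∎

**Proof of corollary 5.1.** For a balancing contrast, take $r_s=q1_s$ if $s$ lies above the cutoff, and $r_s=-q1_{\mathcal Z\setminus s}$ otherwise.

Generate the order by independent uniform scores. The values with a score above $\frac12$ form an upper set $s$ that is uniform over all subsets of $\mathcal Z$. Let $p_z$ be the law of $W$ given $Z=z$.

Cover (1965, Theorem 1) shows that for $d_Z$ vectors in general position in $\mathbb R^r$, exactly $2\sum_{i<r}\binom{d_Z-1}{i}$ subsets can be strictly separated from their complement by a hyperplane through the origin. For every other subset $s$, Gordan's theorem gives $c_z\ge0$, not all zero, with
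$$
\sum_{z\in s}c_zp_z=\sum_{z\notin s}c_zp_z .
$$
Then $q(z)=(2\cdot1\{z\in s\}-1)\,c_z/\mathbb P(Z=z)$ is a balancing contrast. The share of such subsets is the stated binomial probability. ∎

**Proof of theorem 5.2.** If $\mathbb E[\omega]=1$, then $\mathbb E|\omega|=1+2\,\mathbb E[\omega^-]$. So the functional $\omega\mapsto\mathbb E[\omega]$ on $\Omega\subseteq L_1(U,S)$ has norm $1/(1+2N)$. A function $\tau$ is invisible exactly when $\omega\mapsto\mathbb E[\omega(1-\tau)]$ extends this functional to $L_1(U,S)$. The extension has norm $\|1-\tau\|_\infty$. By the Hahn–Banach theorem, $\kappa=1/(1+2N)$. ∎

**Proof of corollary 5.2.** As $S\perp U$, the denominator of $\rho_t$ is $\mathbb P(S=s_t)$. Set $\tau(u,s_t)=\rho_t$ for compliers, and $\tau=\underline\rho$ for the other two types, whose weights are zero. For $q\in\mathcal Q$, summation by parts gives
$$
\mathbb E[\omega_q\tau]=\sum_{t=2}^{d_Z}\mathbb P(S=s_t)\,\rho_t\,\mathbb E[q(Z)1\{Z\ge t\}]=\mathbb E[q(Z)\phi(W)]=0 .
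$$
So $2\tau/(\underline\rho+\bar\rho)$ is invisible, and $\kappa\le(\bar\rho-\underline\rho)/(\bar\rho+\underline\rho)$. Apply theorem 5.2. ∎

**Proof of theorem 6.1.** Fix $u$, put $m=d_U-1$, and let $a_1,\dots,a_m$ be the non-zero differences $\vartheta_{u'}-\vartheta_u$. For $q\in\mathcal Q$, the equation $\mathbb E[q(Z)\mid U=u']=0$ gives $\mathbb E[q(Z)e^{a_jZ}\mid U=u]=0$. Substituting
$$
e^{a_jz}=1+(1-e^{-a_j})\sum_{t=1}^ne^{a_jt}1\{z\ge t\}
$$
yields
$$
\sum_{t=1}^n\omega_q(u,s_t)\,e^{a_jt}=0,\qquad j=1,\dots,m. \tag{9.5}
$$
For $q\ne0$, the polynomial $\sum_t\omega_q(u,s_t)x^t$ is non-zero by (9.2), and it has $m$ positive roots. Descartes' rule of signs gives at least $m$ sign changes.

Let $\ell_1,\dots,\ell_m$ be the Lagrange polynomials for the nodes $a_j$, and put $y_t=t-(n+1)/2$. Define
$$
\tau(u,s_t)=\sum_{j=1}^m\ell_j(0)\,e^{a_jy_t},\qquad t=1,\dots,n,
$$
and set $\tau=1$ for always-takers and never-takers. Since $\mathbb P(s_t\mid u)=\gamma_u$ does not depend on $t$, equation (9.5) shows that $\tau$ is invisible.

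The number $\tau(u,s_t)$ is the value at $a=0$ of the polynomial that interpolates $a\mapsto e^{ay_t}$ at the nodes. By the Lagrange remainder formula, for some $\xi$ in the convex hull of $0$ and the nodes,
$$
|1-\tau(u,s_t)|=\frac{e^{\xi y_t}}{m!}\prod_{j=1}^m|a_jy_t|\le\frac{e^b\,b^m}{m!}.
$$
This bounds $\kappa$, and theorem 5.2 gives the bound on $N$. ∎
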